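\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\U{\mathcal U}
\def\one{\mathbf 1}

\title{Lower bounds for distributed estimation of the Newton step\\
and the optimality of determinantal averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal averaging (Derezi\'nski and Mahoney, 2019) removes the inversion
bias from distributed Newton's method by summing $d+1$ numbers per machine in
place of a $d\times d$ Hessian. We ask how far this can be improved when each
machine may compute an arbitrary $L$-dimensional function of its $k$ examples
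and the server may apply an arbitrary function to the average. We prove that
converging to the exact Newton step requires $(k+1)L\ge d(d+1)$. For $d\ge3$ and
$L=d+1$, the smallest possible $k$ is exactly $d$, which a fixed-size version of
determinantal averaging attains. One more number saves exactly one example.
The obstruction persists under approximation: with $O(d)$ numbers, the local
sample size needed for limiting error $\epsilon$ at condition number $\kappa$ is
$\Theta(\min\{d,\sqrt\kappa\log\frac1\epsilon\})$. A Poisson sample size with
mean $k\ll d$ permits consistency, but only with variance $(d/k)^{\Omega(d)}$,
which determinantal averaging again matches. Finally, for the trace of the
inverse of a generic covariance matrix as a function of the ridge parameter,
we show that the trade-off is $L=\Theta(d^2/k)$ for every $k\le d$.
\end{abstract}

\section{Introduction}

The simplest way to combine the work of many machines is to add up their
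outputs. This is the operation offered by all-reduce and by secure aggregation,
and its cost is governed by the length of the vector being summed. Suppose that
the machines draw examples $x\in\R^d$ from a finitely supported distribution $P$
(a weighted dataset), and that we want the Newton step
\[
p=H^{-1}g,\qquad\text{where}\quad H=I+\Sigma,\quad \Sigma=\E_P[xx^\top].
\]
The gradient $g\ne0$ is fixed and known to every machine.\footnote{For a
ridge-regularized loss with components $\ell_i(w^\top x_i)$, absorb
$\sqrt{\ell_i''}$ into $x_i$ and rescale so that the ridge parameter is $1$. Our
hard instances are convex quadratics with a common linear term.}
Summing local Hessians needs one example per machine, but $d(d+1)/2$ numbers.
Summing local Newton steps needs $d$ numbers, but converges to the wrong vector.
Derezi\'nski and Mahoney \cite{DM19} showed that one additional number, the
determinant of the local Hessian, is enough to remove this \emph{inversion
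bias}.

Their method estimates $\det(H)$, a polynomial of degree $d$, so it relies on
machines that see $d$ examples at once. One might hope to avoid this with other
weights, with several vectors per machine, or with more elaborate
post-processing. We show that none of these can succeed, by proving lower bounds
in a model that contains them all. Throughout, $d\ge2$, and $C,c$ denote
positive absolute constants.

\begin{definition}
A \emph{$(k,L)$-scheme} consists of an encoder $\phi:(\R^d)^k\to\R^L$ and a
decoder $G$ defined on $\R^L$. The encoder may use private randomness, provided
that its mean is finite. Given independent samples $S_1,\dots,S_m\sim P^k$, the
scheme returns
\[
\hat p_m=G\Big(\frac1m\sum_{t=1}^m\phi(S_t)\Big).
\]
We write $\Phi(P)=\E[\phi(S_1)]$, and call the scheme \emph{consistent} if
$G(\Phi(P))=p$ for every $P$.
\end{definition}

If $G$ is continuous at $\Phi(P)$, as it is in our constructions, then
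$G(\Phi(P))$ is the almost sure limit of $\hat p_m$. The next two theorems
assume no regularity of either $\phi$ or $G$.

\begin{theorem}\label{t:exact}
\textup{(a)} Every consistent $(k,L)$-scheme satisfies
\[
(k+1)\,L\ \ge\ d(d+1).
\]
\textup{(b)} Let $d\ge3$. The smallest $k$ for which a consistent
$(k,L)$-scheme exists is $d$ when $L=d+1$, and it is $d-1$ when $L=d+2$.
\end{theorem}

Summing Hessians attains equality in (a). The optimal scheme for $L=d+1$ is
determinantal averaging, adapted as follows to a sample of fixed size. Let the
$j$th column of $\widetilde H$ be the $j$th column of $I+x_jx_j^\top$, and use
\begin{equation}\label{eq:det}
\phi(x_1,\dots,x_d)=\big(\det(\widetilde H),\ \adj(\widetilde H)\,g\big),
\qquad G(a,v)=v/a.
\end{equation}

Theorem \ref{t:exact} leaves room for schemes whose bias is nonzero but
negligible. Our second result quantifies the bias. With
$\|v\|_H=\sqrt{v^\top Hv}$, define the best limiting error on problems with
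$I\preceq H\preceq\kappa I$ by
\[
b_\kappa(k,L)=\inf_{(k,L)\text{-schemes}}\ \sup_{P:\,\|H\|\le\kappa}\
\frac{\|G(\Phi(P))-p\|_H}{\|p\|_H}.
\]

\begin{theorem}\label{t:bias}
Let $\kappa\ge36$, $k\ge1$, $L\ge d$ and
$\rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Then
$b_\kappa(k,L)\le2\rho_\kappa^{k+1}$, and
\begin{align*}
\textup{(a)}\quad b_\kappa(k,L)&\ge\frac17\exp\Big(-\frac{27\,kL}{d\sqrt\kappa}\Big)
&&\text{if } kL\le d^2/48,\\
\textup{(b)}\quad b_\kappa(k,L)&\ge\frac{\rho_\kappa^{k+1}}{10\,(k+1)^{3/2}}
&&\text{if } L\le d+2\text{ and }d\ge9(k+1)^2.
\end{align*}
\end{theorem}

The upper bound comes from uniformly averaging unbiased estimates of a Chebyshev
approximation to $p$. In the range of part (b), no weighting or decoding
improves even the base of its exponential rate. Part (a) implies that whenever
$kL\le d^2/48$, infinitely many machines still leave relative error at least
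$1/20$ on some problem with condition number at most $d^2$.

\subsection{Distributed Newton's method}

The communication budget in \cite{DM19} is $O(d)$ numbers per machine. At this
budget, the two theorems determine the necessary local sample size up to a
constant factor.

\begin{corollary}\label{c:size}
Let $\kappa\ge36$, $0<\epsilon\le1/49$ and $L\ge d+1$. The smallest $k$ with
$b_\kappa(k,L)\le\epsilon$ satisfies
\[
\frac d{54L}\,\min\Big\{d,\sqrt\kappa\ln\frac1\epsilon\Big\}\ \le\ k\ \le\
\min\Big\{d,\sqrt\kappa\ln\frac1\epsilon\Big\}.
\]
\end{corollary}

The minimum has the same form as the classical iteration bound for conjugate
gradients. Examples take the place of iterations, and determinantal averaging
takes the place of finite termination.

The consistency result in \cite[Corollary 3]{DM19} holds for every
\emph{expected} sample size $k$, however small. It escapes Theorem \ref{t:exact}
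because Bernoulli sampling occasionally gives a machine $d$ or more examples. We
next find the price of relying on such events. We use the limit of that sampling
model for large datasets, in which each machine draws $\mathrm{Poisson}(k)$
examples from $P$ and $\phi$ accepts samples of any size. Call a scheme
\emph{regular at $P$} if $G(\Phi(P))=p$, the message has finite variance, and
$G$ is differentiable at $\Phi(P)$. By the delta method,
$\sqrt m\,(\hat p_m-p)/\|p\|_H$ then has a Gaussian limit, whose mean squared
$H$-norm is
\[
\eta^2(P)=\E\,\big\|G'(\Phi(P))\,\big(\phi(S)-\Phi(P)\big)\big\|_H^2\,\big/\,\|p\|_H^2 .
\]
Thus $\eta$ is the asymptotic constant in an error bound $\eta/\sqrt m$.
Following \cite{DM19}, the \emph{coherence} of $P$ is the maximum of
$x^\top H^{-1}x/d$ over its support.

\begin{theorem}\label{t:var}
Let $\mu\ge1$, $L\ge d$, $J=\lceil d(d+1)/L\rceil-1$ and $0<k\le\mu J$. Suppose
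that a scheme with Poisson sampling and messages in $\R^L$ is regular at every
$P$ with $\|H\|\le2$ and coherence at most $\mu$. Then for one such $P$,
\[
\eta^2(P)\ \ge\ C^{-d}\,(\mu J/k)^{J}.
\]
Determinantal averaging has $\eta^2(P)\le(1+\mu d/k)^d-1$ for every $k>0$ and
every $P$ with coherence at most $\mu$.
\end{theorem}

For $L=d+1$ and $k\le\mu(d-1)$, the optimal variance therefore lies between
$(c\mu d/k)^{d-1}$ and $(2\mu d/k)^d$. Once $k$ falls below a small constant
times $\mu d$, it is exponential in the dimension, even at condition number $2$.
By comparison, summing whole Hessians gives $\eta^2\le\mu d/k$.

\subsection{Distributed uncertainty quantification}

The second application in \cite{DM19} is to estimate the diagonal or the trace
of an inverse covariance matrix, possibly with a ridge. The same trade-off
appears here, and when the ridge parameter is to be chosen after aggregation we
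can match it for every $k$. We say that a scheme \emph{recovers $f$ generically}
if $G(\Phi(P))=f(\Sigma)$ whenever $\Sigma$ lies outside a fixed set of Lebesgue
measure zero.

\begin{theorem}\label{t:uq}
A $(k,L)$-scheme that generically recovers either the diagonal of $\Sigma^{-1}$
or the function $\lambda\mapsto\tr((\Sigma+\lambda I)^{-1})$ satisfies
$kL\ge d(d+1)/2$. For every $1\le k\le d$, the latter function can be recovered
generically with $L\le6d^2/k$.
\end{theorem}

\subsection{Related work}

Since \cite{DM19}, inversion bias has been removed or reduced by surrogate
sketches \cite{DBPM20}, sparse embeddings \cite{DLDM21}, shrinkage \cite{ZP23}
and reweighted row sampling \cite{NLLM25,NGDL26}. The lower bounds on this bias
that we know of concern particular estimators. For instance,
\cite[Theorem 10]{DLDM21} shows that rescaling the inverse of a row sample can
leave bias of order $d/k$. Arjevani and Shamir \cite{AS15} prove that general
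one-round protocols need $\Omega(d^2)$ bits. Their local functions are chosen
adversarially, and the difficulty is that one machine does not know the linear
term. Here the samples are i.i.d.\ and the gradient is public. The rate
$\sqrt\kappa\log\frac1\epsilon$ is known to be optimal for algorithms that use
matrix-vector products \cite{Nem92,DEM26}. Those bounds do not cover our model,
where a coordinate of $\Phi$ can be any polynomial of degree $k$ in the entries
of $H$.

The closest work in spirit is on multi-observation elicitation \cite{CFMW17},
which trades the number of observations against the dimension of a report and
uses polynomial degree for lower bounds. A report there may be the minimizer of
an expected loss, so the Newton step needs just $d$ numbers and one observation.
Schemes with $k=1$ are the sketches of compressive learning \cite{GBKT21}. To
our knowledge, no trade-off between $k$ and $L$ was previously known for the
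problems above.

Several of our tools are classical. The correspondence between sample size and
degree goes back to Halmos \cite{Hal46}, and products of independent Hessian
samples appear in \cite{ABH17}. Bounding real-valued communication through ranks
of derivatives is due to Abelson \cite{Abe80}; see also \cite{LT93}. We use the
Borsuk--Ulam theorem as in the theory of nonlinear widths \cite{DHM89}, and we
take a space of matrices of large rank from \cite{Rot91,CMW08}. Inequality
\eqref{eq:cr} is the Chapman--Robbins argument \cite{CR51} with a complex
parameter. The construction in Theorem \ref{t:uq} is the block Krylov method
for characteristic polynomials \cite{Cop94,KV05}.

Our bounds concern the length of the \emph{aggregate}. They do not apply to a
server that stores the messages separately, or to several rounds, and we do not
consider randomness shared between machines. We do not know whether
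$L=O(d^2/k)$ is attainable for the Newton step when $1\ll k\ll d$. Also, Theorem
\ref{t:var} treats $k\le\mu d$, so it does not decide whether the condition
$k\gtrsim\mu d^2$ in \cite[Theorem 2]{DM19} is necessary.

\section{Expected messages along a line of Hessians}\label{s:exact}

This section proves Theorem \ref{t:exact}. The idea is that the Newton steps
along a generic line of Hessians determine the whole line, which has $d(d+1)$
parameters. The expected messages along the line form a polynomial curve, which
has only $(k+1)L$. Rotating the data and rescaling $g$ affect none of our
statements, so in each proof we take $g$ to be a convenient nonzero vector.

\begin{lemma}\label{l:poly}
For distributions on a fixed finite set, $\Phi(P)$ is a polynomial of degree at
most $k$ in the probabilities. Conversely, every polynomial map of degree at
most $k$ in the entries of $\Sigma$ equals $\Phi$ for some encoder.
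\end{lemma}
\begin{proof}
If $P$ has mass $w_i$ at $x_i$, then
$\Phi(P)=\sum w_{i_1}\cdots w_{i_k}\E[\phi(x_{i_1},\dots,x_{i_k})]$. For the
converse, replace the $j$th factor of each monomial by the corresponding entry
of $x_jx_j^\top$, where $x_j$ is the $j$th example.
\end{proof}

We need distributions that depend affinely on their covariance. Let $\U$ be the
open set of symmetric matrices with $\frac14<\Sigma_{ii}<\frac34$ and
$|\Sigma_{ij}|<\frac1{4d}$ for $i\ne j$. Fix $\mu\ge1$ (its value matters only
in Appendix \ref{a:var}). For $\Sigma\in\U$, let $P_\Sigma$ have mass
\begin{equation}\label{eq:family}
\frac{\Sigma_{ii}-\frac{d-1}{4d}}{\mu d}\ \text{ at }\sqrt{\mu d}\,e_i,\qquad
\frac{\frac1{4d}\pm\Sigma_{ij}}{\mu d}\ \text{ at }\sqrt{\tfrac{\mu d}2}\,(e_i\pm e_j)
\ \ (i<j),\qquad
1-\frac{\tr\Sigma}{\mu d}\ \text{ at }0.
\end{equation}
These masses are positive, sum to one, and give $\E[xx^\top]=\Sigma$. By
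Gershgorin's theorem $\|H\|\le2$, and the coherence is at most $\mu$. We write
$\Phi(\Sigma)$ for $\Phi(P_\Sigma)$, which is a polynomial of degree at most
$k$, and $\partial\Phi_\Sigma[E]$ for its derivative in the symmetric direction
$E$. The next lemma lets us differentiate without any assumption on the decoder.

\begin{lemma}\label{l:kernel}
Let $f$ be smooth on $\U$, with $f=G\circ\Phi$ almost everywhere. If
$\partial\Phi$ attains its maximal rank at $\Sigma\in\U$, then
$\partial\Phi_\Sigma[E]=0$ implies $\partial f_\Sigma[E]=0$.
\end{lemma}
\begin{proof}
The rank is constant near $\Sigma$. By the constant rank theorem there are local
coordinates $(y,z)$, ranging over a box, in which $\Phi$ depends only on $y$ and
the kernel of $\partial\Phi$ consists of the $z$-directions. For almost every
$y$, the function $f(y,\cdot)$ is almost everywhere constant. By continuity, $f$
does not depend on $z$.
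\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}(a)]
Take $g=\one$. For symmetric $\Sigma_0,\Sigma_1$, let
$\Sigma(t)=\Sigma_0+t\Sigma_1$, $H(t)=I+\Sigma(t)$ and $p(t)=H(t)^{-1}g$. Choose
$\Sigma_0\in\U$ and $\Sigma_1$ so that
\begin{enumerate}
\item[(i)] $\partial\Phi$ has maximal rank at $\Sigma_0$;
\item[(ii)] the $d$ coefficient vectors of the polynomial $\adj(H(t))g$ are
linearly independent;
\item[(iii)] $\Sigma_1$ is invertible.
\end{enumerate}
This is possible because each condition fails only on a proper algebraic subset
of the pairs $(\Sigma_0,\Sigma_1)$. For (ii), properness is witnessed by
$H(t)=\diag(t+1,\dots,t+d)$. Condition (ii) implies that the vectors $p(t)$,
with $t$ in any small open interval near $0$, span $\R^d$.

For symmetric $E_0,E_1$, put $E(t)=E_0+tE_1$, and consider the linear map
\begin{equation}\label{eq:map}
(E_0,E_1)\ \longmapsto\ \big(t\mapsto\partial\Phi_{\Sigma(t)}[E(t)]\big).
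\end{equation}
Its domain has dimension $d(d+1)$. Its values are $\R^L$-valued polynomials of
degree at most $k$, which form a space of dimension $(k+1)L$. It suffices to
show that the map is injective.

Let $(E_0,E_1)$ be in its kernel. Since $\partial p[E]=-H^{-1}Ep$, Lemma
\ref{l:kernel} gives $E(t)p(t)=0$ for all small $t$. For small $s\ne t$, the
affine function
\[
\tau\ \longmapsto\ p(s)^\top E(\tau)\,p(t)
\]
vanishes at $\tau=t$ and, because $E(s)$ is symmetric, also at $\tau=s$. Hence
$p(s)^\top E_0\,p(t)=p(s)^\top E_1\,p(t)=0$. Letting $s$ and $t$ range over
disjoint intervals gives $E_0=E_1=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}(b)]
The columns of $\widetilde H$ are independent and minors are multilinear in the
columns. So the message \eqref{eq:det} has mean $(\det(H),\adj(H)g)$, and it
gives a consistent $(d,d+1)$-scheme.

For $L=d+2$, take $g=e_1$. Let $A=\adj(H)$, and let $\Delta>0$ be the
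determinant of $H$ with its first two rows and columns removed. The $d+2$
quantities $Ae_1$, $A_{22}$ and $\Delta$ have degree at most $d-1$, so Lemma
\ref{l:poly} provides an encoder with these means and $k=d-1$. The
Desnanot--Jacobi identity $A_{11}A_{22}-A_{21}^2=\Delta\det(H)$ then recovers
$\det(H)$, and with it $p=Ae_1/\det(H)$.

Part (a) excludes $k\le d-2$ for both message lengths. It remains to exclude
$(k,L)=(d-1,d+1)$, for which (a) is an equality. We show that the decoder of
such a scheme would have to be fractional linear.

Use the line from part (a). The map \eqref{eq:map} is now bijective, and it is
the derivative of the map that sends $(\Sigma_0,\Sigma_1)$ to the curve
$t\mapsto\Phi(\Sigma(t))$. By the inverse function theorem, every nearby
polynomial curve of degree at most $k$ comes from a nearby line. Also, $\Phi$ is
a submersion at $\Sigma_0$. Composing $p$ with an analytic local right inverse
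of $\Phi$ shows that $G$ is analytic near $y_0=\Phi(\Sigma_0)$. Write
$G(y_0+v)=\sum_{j\ge0}a_j(v)$ with $a_j$ homogeneous of degree $j$. The linear
map $a_1$ has rank $d$, because $\partial p$ is onto.

Expand $G(y_0+v_1t+\dots+v_kt^k)=\sum_jc_jt^j$, where each $c_j$ is a polynomial
in $v_1,\dots,v_k$. For $(v_1,\dots,v_k)$ in a nonempty open set, this series
has the form $(H_0+tH_1)^{-1}g$, so that $c_j=(-H_0^{-1}H_1)^jc_0$. By the
Cayley--Hamilton theorem, the $d+1=k+2$ sequences
\[
(c_{i},c_{i+1},c_{i+2},\dots),\qquad i=1,\dots,k+2,
\]
are linearly dependent. Dependence is expressed by the vanishing of minors, so
it holds for all $v_1,\dots,v_k$.

Now take $v_k=v$ and all other $v_j=0$. Then $c_{jk}=a_j(v)$ and the remaining
coefficients vanish. Sequences whose indices $i$ differ modulo $k$ have disjoint
supports. Apart from inserted zeros, the $i$th sequence is
$(a_1(v),a_2(v),\dots)$ if $i\le k$, and it is $(a_2(v),a_3(v),\dots)$ if
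$k<i\le k+2\le2k$. These two sequences are therefore dependent. So whenever
$a_1(v)\ne0$, there is a scalar $\alpha(v)$ with $a_{j+1}(v)=\alpha(v)a_j(v)$
for all $j\ge1$.

Let $\ell_1,\ell_2$ be two coordinates of $a_1$, and let $q_1,q_2$ be the same
coordinates of $a_2$. Then $q_1\ell_2=q_2\ell_1$. The linear forms
$\ell_1,\ell_2$ are independent, so $\ell_1$ divides $q_1$ and
$\alpha=q_1/\ell_1$ is linear. Thus, for small $v$,
\[
G(y_0+v)=a_0+\frac{a_1(v)}{1-\alpha(v)} .
\]
Substituting $v=\Phi(\Sigma(t))-y_0$ writes the rational function $p(t)$ with a
scalar denominator of degree at most $d-1$. By (iii), $p(t)\to0$ as
$t\to\infty$, so the numerator has degree at most $d-2$. The vectors $p(t)$ then
span at most $d-1$ dimensions, contradicting (ii).
\end{proof}

Because $G$ is arbitrary, these lower bounds say that two distributions with
different Newton steps have the same $\Phi$. Letting the decoder depend on $m$
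does not help if the messages have finite variance and are each perturbed by
independent $N(0,\sigma^2I)$ noise, for any $\sigma>0$. Indeed, by Chebyshev's
inequality, the density of $\sqrt m\,(\text{average message}-\Phi)$ is then
bounded below on the unit ball under both distributions, uniformly in $m$. No
test can separate them with vanishing error.

\section{Analysis of the limiting bias}\label{s:bias}

To prove Theorem \ref{t:bias}, we need distributions with equal expected
messages whose Newton steps are far apart. We replace the line of Hessians by a
circle, and the dimension count by the Borsuk--Ulam theorem. That theorem states
that a continuous map from the unit sphere of a real space of dimension greater
than $M$ into $\R^M$ takes the same value at some pair of antipodal points.

\begin{lemma}\label{l:pair}
Let $\delta>0$ and $\rho\in(0,1)$, and put $\beta=(1+\delta)^2$ and
$R=\frac{1+\rho}{1-\rho}$. Let $1\le r\le n\le d/2$ be integers with
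\begin{equation}\label{eq:count}
(n-r+1)(d-2n+1)>(2k+1)L .
\end{equation}
If $\kappa\ge\beta^2R^2$, then
\[
b_\kappa(k,L)\ \ge\ \frac\delta{1+\delta}\sqrt{\frac r{2n}}\;\rho^{n/2}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: circles of Hessians.} Take $g=(\one_n,0)$. For $\theta\in\R$ and
$W\in\R^{(d-n)\times n}$ with $\|W\|\le\delta$, define
\[
D_\theta=\diag\bigg(\frac{1-2\rho\cos(\theta-2\pi j/n)+\rho^2}{(1-\rho)^2}\bigg)_{j=1}^n,
\qquad T_W=\begin{pmatrix}I&0\\W&I\end{pmatrix},
\]
\[
H_{W,\theta}=\beta\,T_W^\top\diag(D_\theta,I)\,T_W
=\beta\,T_W^\top T_W+\beta\diag(D_\theta-I,0).
\]
We have $I\preceq D_\theta\preceq R^2I$. Both $T_W$ and $T_W^{-1}=T_{-W}$ have
squared norm at most $1+\delta+\delta^2<\beta$. Hence
$\|H_{W,\theta}\|\le\kappa$ and $\beta T_W^\top T_W-I\succ0$. With
$u_\theta=D_\theta^{-1}\one$, the Newton step satisfies
\begin{equation}\label{eq:step}
p_{W,\theta}=\beta^{-1}(u_\theta,\,-Wu_\theta),\qquad
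\|p_{W,\theta}\|_{H_{W,\theta}}^2=\beta^{-1}\,\one^\top u_\theta .
\end{equation}

\emph{Step 2: realization by data.} Since $\frac12I\in\U$, applying linear maps
to the points in \eqref{eq:family} shows that every positive definite matrix has
a neighborhood whose elements can be written as $\sum_ia_iz_iz_i^\top$, with
fixed vectors $z_i$ and continuous coefficients $a_i\ge0$. A finite partition of
unity gives such a representation on any compact set of positive definite
matrices. Therefore
\[
H_{W,\theta}-I=\sum_ia_i(W)\,z_iz_i^\top
+\sum_{j\le n}\beta\big((D_\theta)_{jj}-1\big)e_je_j^\top ,
\]
where the first sum is finite and the $a_i\ge0$ are continuous. Let $M$ bound
the sum of all the coefficients. Divide the coefficients by $M$, multiply the
vectors by $\sqrt M$, and place the remaining mass at $0$. This gives
distributions $P_{W,\theta}$ on a fixed finite set, with Hessians
$H_{W,\theta}$. Their probabilities are continuous in $W$ and affine in
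$(\cos\theta,\sin\theta)$. By Lemma \ref{l:poly},
$\theta\mapsto\Phi(P_{W,\theta})$ is a trigonometric polynomial of degree at
most $k$. It has $(2k+1)L$ real coefficients, which are continuous in $W$.

\emph{Step 3: two indistinguishable circles.} Let $\mathcal V$ be the space of
$(d-n)\times n$ matrices $X$ with $X_{j+s,j}=f_s(j)$ for $1\le j\le n$ and
$0\le s\le d-2n$, and with zeros elsewhere, where the $f_s$ are polynomials of
degree at most $n-r$. Its dimension is the left side of \eqref{eq:count}. Every
nonzero $X\in\mathcal V$ has rank at least $r$. Indeed, if $s$ is the first
index with $f_s\ne0$, then rows $s+1,\dots,s+n$ form a triangular matrix with at
least $r$ nonzero diagonal entries.

Let $\sigma_r>0$ be the $r$th largest singular value of such an $X$, and set
\[
W(X)=\delta\,X\max\{X^\top X,\sigma_r^2\}^{-1/2},
\]
where the maximum is applied to the eigenvalues. This map is continuous and odd,
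and the $r$ largest singular values of $W(X)$ equal $\delta$. By
\eqref{eq:count} and the Borsuk--Ulam theorem, there is a $W$ such that
\[
\|W\|=\delta,\qquad\|W\|_F^2\ge r\delta^2,\qquad
\Phi(P_{W,\theta})=\Phi(P_{-W,\theta})\quad\text{for every }\theta .
\]

\emph{Step 4: choice of the angle.} Let $\theta$ be uniform on $[0,2\pi]$. The
Fourier series of the Poisson kernel gives
\[
(u_\theta)_j=R^{-1}\sum_{l\in\mathbb Z}\rho^{|l|}e^{\mathrm il(\theta-2\pi j/n)}.
\]
Hence $\E[\one^\top u_\theta]=n/R$. The matrix $K=\E[u_\theta u_\theta^\top]$ is
circulant, with eigenvalues
\[
\frac n{R^2}\sum_{l\equiv a\ (\mathrm{mod}\ n)}\rho^{2|l|}
=\frac n{R^2}\cdot\frac{\rho^{2a}+\rho^{2(n-a)}}{1-\rho^{2n}},
\qquad a=0,\dots,n-1 .
\]
Since $2\rho^n\le\rho^{2a}+\rho^{2(n-a)}\le2$, we get
\[
\lambda_{\min}(K)\ge\rho^n\,\frac{\tr K}n
=\frac{\rho^n}{R}\cdot\frac{1+\rho^2}{(1+\rho)^2}\ge\frac{\rho^n}{2R}.
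\]
It follows that $\E\|Wu_\theta\|^2\ge r\delta^2\rho^n/(2R)$, so some $\theta$
satisfies
$\|Wu_\theta\|^2\ge\frac{r\delta^2\rho^n}{2n}\,\one^\top u_\theta$. For this
$\theta$, \eqref{eq:step} yields
\[
\tfrac12\|p_{W,\theta}-p_{-W,\theta}\|=\beta^{-1}\|Wu_\theta\|
\ \ge\ \frac\delta{1+\delta}\sqrt{\frac r{2n}}\,\rho^{n/2}\,
\|p_{\pm W,\theta}\|_{H_{\pm W,\theta}} .
\]
The decoder returns the same vector for $P_{W,\theta}$ and $P_{-W,\theta}$. Its
Euclidean distance to one of the two Newton steps is at least the left side.
Since both Hessians dominate $I$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bias}]
The shifted Chebyshev polynomial of degree $k+1$ gives a polynomial $q$ of
degree $k$ with $|1-xq(x)|\le2\rho_\kappa^{k+1}$ on $[1,\kappa]$. By Lemma
\ref{l:poly}, some encoder has $\Phi=q(H)g$. Taking $G$ to be the identity
proves the upper bound.

For the lower bounds, we apply Lemma \ref{l:pair} with $R=\sqrt\kappa/\beta$ and
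$\beta\le2$. Then $\ln(1/\rho)=2\artanh(\beta/\sqrt\kappa)$, where
$\beta/\sqrt\kappa\le\frac13$. The function $2\artanh$ is $\frac94$-Lipschitz on
$[0,\frac13]$.

(a) Take $\beta=2$, $r=\lfloor6kL/d\rfloor$ and $n=2r$. Then $1\le r\le d/8$,
and \eqref{eq:count} holds because
\[
(r+1)(d-4r+1)>\frac{6kL}d\cdot\frac d2\ge(2k+1)L.
\]
The lemma gives $b_\kappa\ge\frac12(1-2^{-1/2})\rho^r\ge\frac17\rho^r$, and
$\ln(1/\rho)\le9/(2\sqrt\kappa)$.

(b) Take $r=1$, $n=2k+2$ and $\delta=\frac1{3(k+1)}\le\frac16$. For $L=d+2$,
condition \eqref{eq:count} reduces to $d>8k^2+18k+8$, which holds by assumption.
Moreover $\ln(\rho_\kappa/\rho)\le\frac94(\beta-1)/\sqrt\kappa\le\delta$, so
\[
b_\kappa\ge\frac{e^{-1/3}\,\rho_\kappa^{k+1}}{(3k+4)\cdot2\sqrt{k+1}}
\ge\frac{\rho_\kappa^{k+1}}{10(k+1)^{3/2}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:size}]
Scheme \eqref{eq:det} has no bias at $k=d$. At
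$k=\lfloor\sqrt\kappa\ln\frac1\epsilon\rfloor$ we have
$2\rho_\kappa^{k+1}\le2e^{-2(k+1)/\sqrt\kappa}\le2\epsilon^2\le\epsilon$.
Conversely, if $b_\kappa(k,L)\le\epsilon$, then either $k>d^2/(48L)$, or Theorem
\ref{t:bias}(a) gives
$\frac{27kL}{d\sqrt\kappa}\ge\ln\frac1{7\epsilon}\ge\frac12\ln\frac1\epsilon$.
\end{proof}

\appendix

\section{Proof of the variance bounds}\label{a:var}

Under Poisson sampling, $\Phi$ need not be a polynomial. It is an entire
function, and the variance controls its growth, so the Schwarz lemma can replace
the bound on the degree. We first need a quantitative form of the injectivity
argument from Section \ref{s:exact}. Take $g=\one$ and fix the line
\[
\Sigma(t)=\diag\Big(\frac12+\frac{t+i/d}{12}\Big)_{i=1}^d,
\qquad p(t)_i=\frac{12}{18+t+i/d}.
\]
For $t\in[0,1]$ the diagonal entries lie in $[\frac12,\frac23]$, so
$\Sigma(t)\in\U$.

\begin{lemma}\label{l:quant}
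Let $E_0,E_1$ be symmetric matrices whose entries have maximum absolute value
$1$, and let $E(t)=E_0+tE_1$. Then $\max_{t\in[0,1]}\|E(t)p(t)\|\ge C^{-d}$.
\end{lemma}
\begin{proof}
Let $\mathcal I$ be $[0,\frac13]$ or $[\frac23,1]$. For $y\in\R^d$, the
polynomial $Q(t)=\sum_iy_i\prod_{j\ne i}(18+t+j/d)$ satisfies
$|Q(t)|\le20^d|y^\top p(t)|$ on $\mathcal I$. At $t_i=-18-i/d$,
\[
|Q(t_i)|=|y_i|\,\frac{(i-1)!\,(d-i)!}{d^{d-1}}\ge(2e)^{-d}|y_i| .
\]
By the extremal property of Chebyshev polynomials, a polynomial of degree at
most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|)^d$ at each
real $z$ with $|z|\ge1$. Rescaling $\mathcal I$ gives
$|Q(t_i)|\le240^d\max_{\mathcal I}|Q|$. So, with $C_0=9600e$,
\begin{equation}\label{eq:span}
\|y\|_\infty\le C_0^d\,\max_{t\in\mathcal I}|y^\top p(t)| .
\end{equation}
Let $\xi$ be the maximum in the lemma. For $s\in[0,\frac13]$ and
$t\in[\frac23,1]$, the affine function $\tau\mapsto p(s)^\top E(\tau)p(t)$ has
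absolute value at most $\sqrt d\,\xi$ at $\tau=s$ and at $\tau=t$. Hence
$|p(s)^\top E_a\,p(t)|\le6\sqrt d\,\xi$ for $a=0,1$. Applying \eqref{eq:span}
first in $s$ and then in $t$ gives $1\le6\sqrt d\,C_0^{2d}\,\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:var}]
\emph{Lower bound.} Under $P_\Sigma$, the counts $N_i$ of the support points are
independent Poisson variables. Their means $\nu_i(\Sigma)$ are $k$ times the
masses in \eqref{eq:family}. The conditional mean $\bar\phi(N)$ of the message
given the counts does not depend on $\Sigma$, so
\[
\Phi(\Sigma)=\sum_N\bar\phi(N)\,\pi_{\nu(\Sigma)}(N),\qquad
\pi_\nu(N)=\prod_ie^{-\nu_i}\frac{\nu_i^{N_i}}{N_i!}.
\]
For positive $\nu$ and complex $\nu'$, direct summation gives
\begin{equation}\label{eq:chi}
\sum_N\frac{|\pi_{\nu'}(N)|^2}{\pi_\nu(N)}=e^{\chi},\qquad
\chi=\sum_i\frac{|\nu_i'-\nu_i|^2}{\nu_i}.
\end{equation}
By the Cauchy--Schwarz inequality and finite variance, the series for $\Phi$
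converges locally uniformly on the complex symmetric matrices. Thus $\Phi$
extends to an entire function.

Requiring $z\mapsto\partial\Phi_{\Sigma(z)}[E(z)]$ to vanish to order $J$ at $0$
imposes $JL<d(d+1)$ real linear conditions on $(E_0,E_1)$. Choose a nonzero
solution, normalized as in Lemma \ref{l:quant}, and fix $t\in[0,1]$ with
$\|E(t)p(t)\|\ge C^{-d}$. We show that $P=P_{\Sigma(t)}$ is the required
distribution. Put
\[
B=G'(\Phi(P)),\qquad\sigma^2=\E_P\|B(\phi(S)-\Phi(P))\|^2,\qquad
h(z)=B\,\partial\Phi_{\Sigma(z)}[E(z)].
\]
Since $G\circ\Phi=p$ on $\U$, the chain rule gives $h(t)=-H^{-1}E(t)p(t)$. Hence
$\|h(t)\|\ge\frac12C^{-d}$.

For a complex symmetric $\Delta$, take $\nu=\nu(\Sigma(t))$ and
$\nu'=\nu(\Sigma(t)+\Delta)$. At $\Sigma(t)$, the three kinds of masses in
\eqref{eq:family} are at least $\frac1{4\mu d}$, $\frac1{4\mu d^2}$ and
$\frac13$, respectively. Therefore
\[
\chi\le\frac k\mu\Big(7\max_i|\Delta_{ii}|^2+4\sum_{i\ne j}|\Delta_{ij}|^2\Big).
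\]
Since $\sum_N\pi_{\nu'}(N)=1$, the Cauchy--Schwarz inequality and \eqref{eq:chi}
give
\begin{equation}\label{eq:cr}
\big\|B\big(\Phi(\Sigma(t)+\Delta)-\Phi(\Sigma(t))\big)\big\|\le\sigma e^{\chi/2}.
\end{equation}
Let $R=\sqrt{\mu J/k}\ge1$, and take
$\Delta=\Sigma(z)-\Sigma(t)+\zeta E(z)$ with $|z|=R$ and $|\zeta|=\frac1{2d}$.
Then $|\Delta_{ii}|\le\frac R6+\frac Rd\le\frac{2R}3$, and
$|\Delta_{ij}|\le\frac Rd$ for $i\ne j$. So $\chi\le8kR^2/\mu=8J$. Cauchy's
estimate in $\zeta$ now shows that $\|h(z)\|\le2d\sigma e^{4J}$ on $|z|=R$. As
$h(z)/z^J$ is entire and $|t|\le1\le R$, the maximum principle gives
\[
\tfrac12C^{-d}\le\|h(t)\|\le2d\,\sigma\,e^{4J}R^{-J}.
\]
Finally, $J\le d$, and $\eta^2(P)\ge\sigma^2/d$ because $H\succeq I$ and
$\|p\|_H^2=\one^\top p\le d$. Enlarging $C$ proves the lower bound.

\emph{Upper bound.} The scheme of \cite{DM19} sends
$(\det(\widehat H),\adj(\widehat H)g)$, where
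$\widehat H=I+\frac1k\sum_iN_ix_ix_i^\top$ and the $x_i$ are the support points
of $P$. Set $z_i=H^{-1/2}x_i/\sqrt k$, $\xi_i=N_i-\nu_i$ and $\gamma=\mu d/k$.
Then $\|z_i\|^2\le\gamma$, $\sum_i\nu_iz_iz_i^\top\preceq I$, and
\[
A=H^{-1/2}\widehat HH^{-1/2}=I+\sum_i\xi_iz_iz_i^\top .
\]
For an index set $T$, let $\Gamma_T$ be the Gram determinant of $(z_i)_{i\in T}$
and let $\Pi_T$ be the orthogonal projection onto their span. Write
$\xi^T=\prod_{i\in T}\xi_i$. The Cauchy--Binet formula gives
\[
\det(A)=\sum_T\xi^T\,\Gamma_T,\qquad \adj(A)=\sum_T\xi^T\,\Gamma_T\,(I-\Pi_T),
\]
where the second identity follows by applying the first to $A+syy^\top$ and
taking the coefficient of $s$. The means are $1$ and $I$, so the scheme is
regular. With the unit vector $v=H^{-1/2}g/\|p\|_H$, we have
$\eta^2=\E\|(\adj(A)-\det(A)I)v\|^2$. The variables $\xi^T$ are orthogonal, with
second moments $\nu^T=\prod_{i\in T}\nu_i$, and $\Gamma_T\le\gamma^{|T|}$ by
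Hadamard's inequality. Hence
\[
\eta^2=\sum_{T\ne\emptyset}\nu^T\,\Gamma_T^2\,\|\Pi_Tv\|^2
\le\sum_{T\ne\emptyset}\gamma^{|T|}\nu^T\,\Gamma_T
=\det\Big(I+\gamma\sum_i\nu_iz_iz_i^\top\Big)-1\le(1+\gamma)^d-1 .\qedhere
\]
\end{proof}

In the same notation, summing whole Hessians has
$\eta^2=\E\|(A-I)v\|^2=\sum_i\nu_i\|z_i\|^2(z_i^\top v)^2\le\gamma$.

\section{Proofs for uncertainty quantification}\label{a:uq}

\begin{proof}[Proof of Theorem \ref{t:uq}]
\emph{Lower bounds.} The function $\lambda\mapsto\tr((\Sigma+\lambda I)^{-1})$
is the logarithmic derivative of the monic polynomial $\det(\lambda I+\Sigma)$,
so it determines that polynomial. We may therefore take $f(\Sigma)$ to be either
the coefficient vector of this polynomial or the diagonal of $\Sigma^{-1}$.

Call a line $\Sigma(t)=\Sigma_0+t\Sigma_1$ with $\Sigma_1$ invertible
\emph{rigid} if the only constant symmetric $E$ with
$\partial f_{\Sigma(t)}[E]\equiv0$ is $E=0$. After clearing denominators,
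rigidity says that a matrix with polynomial entries in $(\Sigma_0,\Sigma_1)$ has
full column rank. So if one rigid line exists, then there is one with
$\Sigma_0\in\U$ and with $\partial\Phi$ of maximal rank at $\Sigma_0$. On that
line, Lemma \ref{l:kernel} shows that
$E\mapsto(t\mapsto\partial\Phi_{\Sigma(t)}[E])$ is injective. Its values are
polynomials of degree at most $k-1$, so $kL\ge d(d+1)/2$. It remains to exhibit
a rigid line in each case.

For the diagonal, take $\Sigma(t)=Q\diag(t+1,\dots,t+d)Q^\top$, where $Q$ is
orthogonal and has no zero entries. With $E'=Q^\top EQ$, the $i$th coordinate of
$-\partial f_{\Sigma(t)}[E]$ is
\[
\sum_{a,b}\frac{Q_{ia}Q_{ib}E'_{ab}}{(t+a)(t+b)}.
\]
Suppose that this vanishes for all $i$. The double pole at $t=-a$ gives
$E'_{aa}=0$. The residue there gives $\sum_{b\ne a}Q_{ib}E'_{ab}/(b-a)=0$ for
all $i$. Since $Q$ is invertible, $E'=0$.

For the characteristic polynomial, the derivative is
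$\tr(E\adj(\lambda I+\Sigma(t)))$. We need the entries of this adjugate on and
above the diagonal to be linearly independent polynomials in $(\lambda,t)$. Let
$\Sigma(t)$ have diagonal entries $it+i^2$, for $i=1,\dots,d$, and all other
entries equal to $\varepsilon$. Put $\ell_i=\lambda+it+i^2$. As
$\varepsilon\to0$, the diagonal entries of the adjugate tend to
$\prod_{l\ne i}\ell_l$, and the off-diagonal entries divided by $-\varepsilon$
tend to $\prod_{l\ne i,j}\ell_l$. At $(\lambda,t)=(ij,-i-j)$ with $i\ne j$ we
have $\ell_l=(l-i)(l-j)$, so only the product indexed by $\{i,j\}$ is nonzero.
Thus no off-diagonal product occurs in a linear relation. Evaluation at the
points $(-i^2,0)$ then excludes the diagonal products. Linear independence
persists for small $\varepsilon\ne0$, which gives a rigid line.

\emph{Upper bound.} Let $s=\lceil k/2\rceil$ and $b=\lceil d/s\rceil\le3d/k$. By
Lemma \ref{l:poly}, some encoder has as its mean the leading $b\times b$ blocks
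of $\Sigma,\Sigma^2,\dots,\Sigma^{2s-1}$. This takes
\[
L=(2s-1)\,\frac{b(b+1)}2\le\frac{6d^2}k
\]
numbers. Let $K$ be the $d\times d$ matrix whose column number $jb+i$ is
$\Sigma^je_i$, where $1\le i\le b$ and $0\le j\le s-1$. The entries of
$K^\top K$ and $K^\top\Sigma K$ are either constants or coordinates of $\Phi$.
When $K$ is invertible, the decoder can compute
\[
\tr\big((\Sigma+\lambda I)^{-1}\big)
=\tr\big((K^\top\Sigma K+\lambda K^\top K)^{-1}K^\top K\big).
\]
The polynomial $\det(K)$ is not identically zero, because $K$ is unit upper
triangular when $\Sigma_{ij}$ equals $1$ for $|i-j|=b$ and $0$ otherwise. Hence
$K$ is invertible outside a set of measure zero.
\end{proof}

\end{document}
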